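\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ab}{\bar a}
\newcommand{\eps}{\epsilon}

\title{Optimal Under-parameterized ReLU Students Copy and Do Not Average, Beyond a Constant Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
What is the best approximation of a two-layer network with $k$ neurons by one with $n<k$ neurons? For Gaussian inputs and an orthonormal teacher, \c{S}im\c{s}ek, Bendjeddou, Gerstner and Brea proposed a copy-average solution, in which $n-1$ student neurons copy teacher neurons and the last one averages the rest. They derived it for the erf activation, observed similar solutions numerically for ReLU, and suggested that the optimum has a universal structure. For ReLU the global optimum was known only for $n=1$. We determine it for every $n\geq100$ and every $k>n$, with no restriction on the signs or sizes of the weights. It is unique up to relabeling and rescaling, and it has no averaging neuron. Each student neuron lies within an angle of about $n^{-1/2}$ of its own teacher neuron and has weight close to $k/n$. Every student with an averaging neuron is worse by an explicit margin, so the copy-average structure is not universal. Some condition on the width is necessary: our description of the optimum fails for $n=25$ and large $k$. For all $2\leq n<k$ we also give a closed formula for the optimal error that is accurate to a factor $1+1.4/n$.
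\end{abstract}

\section{Introduction}
Let $X$ be a standard Gaussian vector in $\mathbb{R}^d$ and let $\be_1,\dots,\be_k$ be the first $k\leq d$ coordinate vectors. Let $\sigma(x)=\max(x,\ell x)$ with $0\leq\ell<1$. The case $\ell=0$ is ReLU and the other cases are leaky ReLUs. The \emph{unit-orthonormal teacher} and a \emph{student} of width $n<k$ are
\begin{align}
f^*(\bx)=\sum_{j=1}^k\sigma(\be_j\cdot\bx),\qquad f(\bx)=\sum_{i=1}^n a_i\,\sigma(\bu_i\cdot\bx).
\end{align}
Since $\sigma$ is positively homogeneous, there is no loss in taking $\|\bu_i\|=1$ and absorbing the norms into the weights $a_i\in\mathbb{R}$. The best student solves
\begin{align}\label{opt:main}
\min_{\{a_i,\bu_i\}_{i=1}^n}\quad & L\triangleq\frac{2\pi}{(1-\ell)^2}\,\mathbb{E}\big[(f(X)-f^*(X))^2\big]\\
&\|\bu_i\|=1,\quad 1\leq i\leq n.\nonumber
\end{align}
The constant factor only simplifies formulas. This non-convex problem is a basic model of distillation. For $n\geq k$ its value is zero. For $n<k$ the student has to divide its neurons among the teacher's features.

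\c{S}im\c{s}ek, Bendjeddou, Gerstner and Brea \cite{simsek} asked whether such a student should copy teacher neurons or average them. For the erf activation they constructed a family of critical points and showed that the best member of the family has $n-1$ copies and one neuron that averages the other $k-n+1$ teacher neurons. For ReLU they solved the case $n=1$, where the optimal neuron is an average. They also found numerically that gradient flow ends near the copy-average configuration, for instance at $(n,k)=(4,8)$. They suggested on this basis that the optimal under-parameterized student has a universal structure.

We show that for ReLU, averaging can be optimal only at bounded width. Throughout, we write
\begin{align}\label{eq:const}
b\triangleq\frac{\pi}{2}-1,\qquad \ab\triangleq\frac{k+b}{n+b},\qquad \Lambda_N\triangleq\frac{b\,(k-N)(k+b)}{N+b}.
\end{align}
Our results are the following.
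\begin{itemize}
\item For all $2\leq n<k$, the optimal value of \eqref{opt:main} lies between $\Lambda_n$ and $(1+1.4/n)\Lambda_n$ (Theorem \ref{thm:value}).
\item For all $100\leq n<k$, we identify the global minimizer and prove that it is unique up to relabeling (Theorem \ref{thm:main}). All of its neurons are slightly tilted copies of distinct teacher neurons, with a common weight close to $\ab$. It is specified by three scalar equations.
\item In the same range, a student loses at least $\ab/100$ if even one of its neurons is more than $37^\circ$ away from every teacher axis. This excludes perturbed copy-average configurations as well as exact ones (Corollary \ref{cor:ca}).
\item The number $100$ cannot be replaced by $25$ (Theorem \ref{thm:small}).
\end{itemize}

\subsection{Prior Work}
The closest work is \cite{simsek}, described above. Its conjecture on the exact error for erf is a separate question that we do not address. To our knowledge, its solution for $n=1$ is the only under-parameterized case of \eqref{opt:main} in which the global minimizer had been identified.

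Two-layer teacher--student models with Gaussian inputs have been studied at least since the work of Saad and Solla \cite{saad}. For ReLU and an orthonormal teacher, Tian \cite{tian} analyzed the population gradient, and Safran and Shamir \cite{safran} proved that spurious local minima exist. Arjevani and Field \cite{arjevani} constructed families of local minima by restricting the loss to permutation-symmetric weights. Huang, Loureiro and Sarao Mannelli \cite{huang} describe local minima through a few order parameters. Our candidate also comes from a symmetric ansatz. The main task here is to prove that no other student, symmetric or not, does better.

The proof uses several known techniques. The kernel formula is due to Cho and Saul \cite{cho}. Writing the loss as a sum of tensor approximation errors is standard; see Ge, Lee and Ma \cite{ge}. Feizi and Tse \cite{feizi}, for nonlinear PCA, and Shevchenko et al.\ \cite{shevchenko}, for autoencoders, obtain global optimality by expanding a Gaussian kernel in Hadamard powers and bounding these spectrally. Lemma \ref{lem:spectral} is an argument of this type, and its trace-versus-rank step also underlies Vyb\'iral's inequality \cite{vybiral}. Bounding a convex pair potential by a tangent line is the simplest linear programming bound for energies on the sphere \cite{cohn}. We combine such a bound with an inequality for a single neuron, in which the copied teacher neurons and their signs are chosen according to the competing student.

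\subsection{Notation}
Bold lower case letters denote vectors and bold upper case letters denote matrices. The $j$-th coordinate of $\bu_i$ is $u_{ij}$. The Euclidean, maximum and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_\infty$ and $\|\cdot\|_F$. We put $S=\{1,\dots,n\}$ and $T=\{n+1,\dots,k\}$. Their indicator vectors in $\mathbb{R}^d$ are $\one_S$ and $\one_T$, and $\one=\one_S+\one_T$. For a given student,
\[
A\triangleq\sum_{i=1}^n a_i,\qquad \bz\triangleq\sum_{i=1}^n a_i\bu_i .
\]
\emph{Relabeling} means permuting the student neurons and permuting the first $k$ coordinates. It does not change $L$.

\section{The ReLU Loss: Basic Properties and a Spectral Bound}
\subsection{Basic Properties of the Loss}
For $|t|\leq1$ define
\begin{align}\label{eq:HG}
H(t)\triangleq\sqrt{1-t^2}+t\arcsin t-1,\qquad G(t)\triangleq H(t)-\frac{t^2}{2}.
\end{align}
We have $\sigma(x)=\frac{1+\ell}{2}x+\frac{1-\ell}{2}|x|$. For unit vectors with $\bu\cdot\bv=t$, the arc-cosine formula \cite{cho} therefore gives
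\[
\frac{2\pi}{(1-\ell)^2}\,\mathbb{E}[\sigma(\bu\cdot X)\sigma(\bv\cdot X)]=1+ct+H(t),\qquad c\triangleq\frac{\pi}{2}\Big(\frac{1+\ell}{1-\ell}\Big)^2\geq\frac{\pi}{2}.
\]
Expanding the square in \eqref{opt:main}, we obtain
\begin{align}\label{eq:loss}
L=(A-k)^2+c\|\bz-\one\|^2+\sum_{i,l=1}^n a_ia_lH(\bu_i\cdot\bu_l)-2\sum_{i=1}^na_i\sum_{j=1}^kH(u_{ij})+kb.
\end{align}
Let $\Gamma(\bu)\triangleq\sum_{j\leq k}G(u_j)$. For a unit vector $\bu$,
\begin{align}\label{eq:Gamma}
\sum_{j=1}^kH(u_j)\leq\frac12+\Gamma(\bu),
\end{align}
with equality when $\bu$ lies in the span of $\be_1,\dots,\be_k$.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(i)] $H''\geq1$, and $H(t)=\sum_{m\geq1}h_mt^{2m}$ with $h_m>0$, $h_1=\frac12$ and $\sum_mh_m=b$.
\item[(ii)] On $(0,1]$ the functions $G(x)/x^2$ and $G'(x)/x$ are increasing and convex, $G(x)\leq G(1)x^4$, and $x^3/6\leq G'(x)\leq bx^3$. Moreover $\sum_jG(v_j)\leq G(\|\bv\|)$ whenever $\|\bv\|\leq1$.
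\item[(iii)] Let $\varphi(s)\triangleq G(\sqrt{1-s^2})$ and $\psi\triangleq-\varphi'$. Then $\psi(0)=0$, $\psi'(0)=b$, $\psi'\geq0.12$ on $[0,0.3]$, and $\psi(0.103)<0.049$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $H(0)=0$, $H'(t)=\arcsin t$, $H''(t)=(1-t^2)^{-1/2}$ and $H(1)=G'(1)=b$. This gives (i). Part (ii) follows from $G(x)=\sum_{m\geq2}h_mx^{2m}$. For (iii), differentiation gives
\begin{gather*}
\psi(s)=\frac{s\arccos s}{\sqrt{1-s^2}}-s,\qquad
\psi'(s)=\frac{\arccos s}{(1-s^2)^{3/2}}-\frac{s}{1-s^2}-1,\\
(1-s^2)^2\,\psi''(s)=\frac{3s\arccos s}{\sqrt{1-s^2}}-2-s^2 .
\end{gather*}
On $[0,0.3]$ the last fraction is below $1.5$, so $\psi'$ is decreasing there. Finally, $\psi'(0.3)=0.1288\ldots$ and $\psi(0.103)=0.0489\ldots$.
\end{proof}

We will also use the following evaluations of \eqref{eq:HG}:
\begin{gather}\label{eq:values}
G(0.3)<0.00035,\qquad G(0.6)<0.00611,\qquad G(0.8)<0.02184,\\
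G(\sqrt{0.91})<0.05279,\qquad G(1)=b-\tfrac12>0.07079.\nonumber
\end{gather}

\begin{definition}
A student is \emph{symmetric}, with real parameters $(a,p,q,r)$, if for every $i\in S$
\begin{align}\label{eq:sym}
a_i=a,\qquad \bu_i=p\,\be_i-q\,(\one_S-\be_i)+r\,\one_T,
\end{align}
where $p^2+(n-1)q^2+(k-n)r^2=1$.
\end{definition}

For a symmetric student put $t=\bu_1\cdot\bu_2$. The quadratic $(na-k)^2+b(na^2-2na+k)$ has its minimum $\Lambda_n$ at $a=\ab$. Hence \eqref{eq:loss} becomes
\begin{align}\label{eq:symloss}
L=\Lambda_n+n(n+b)(a-\ab)^2+c\|\bz-\one\|^2+n(n-1)a^2H(t)+2na\big(G(1)-\Gamma(\bu_1)\big).
\end{align}

\subsection{The Optimal Error at Every Width}
\begin{lemma}\label{lem:spectral}
If at most $N$ of the weights $a_i$ are positive, where $1\leq N\leq k$, then $L\geq\Lambda_N$.
\end{lemma}
\begin{proof}
For $m\geq1$ let
\[
\bM_m=\sum_{i=1}^na_i\,\bu_i^{\otimes m}(\bu_i^{\otimes m})^\top,\qquad \bP_m=\sum_{j=1}^k\be_j^{\otimes m}(\be_j^{\otimes m})^\top.
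\]
The last three terms of \eqref{eq:loss} add up to $\sum_mh_m\|\bM_m-\bP_m\|_F^2$. The matrix $\bP_m$ is an orthogonal projection of rank $k$. The matrix $\bM_m$ has trace $A$ and at most $N$ positive eigenvalues. Let $B\geq A$ be the sum of these eigenvalues. Then $\mathrm{Tr}(\bM_m\bP_m)\leq B$ and $\|\bM_m\|_F^2\geq B^2/N$. Therefore
\[
\|\bM_m-\bP_m\|_F^2\geq\frac{B^2}{N}-2B+k\geq\frac{\max(A-N,0)^2}{N}+k-N.
\]
Summing over $m$ gives $L\geq(A-k)^2+\frac bN\max(A-N,0)^2+b(k-N)$. The minimum of the right side over $A$ is $\Lambda_N$.
\end{proof}

\begin{theorem}\label{thm:value}
For all $2\leq n<k$, we have $\Lambda_n\leq\inf L\leq(1+1.4/n)\Lambda_n$.
\end{theorem}
\begin{proof}
The lower bound is Lemma \ref{lem:spectral}. For the upper bound take
\[
a_i\bu_i=\frac kn\Big(\be_i-\frac1n\one_S\Big)+\frac1n\one,\qquad a_i>0 .
\]
This student is symmetric, with $\bz=\one$, $p=(1-\frac1n+\frac1k)^{1/2}$, $a=kp/n$ and $t=-(1-p^2)/p^2$. Put $\omega=k/n-1=k(1-p^2)$. Using $H(t)\leq bt^2$ and $\Gamma(\bu_1)\geq G(p)\geq G(1)-b(1-p)$, we get
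\[
n(n-1)a^2H(t)\leq\frac{b\omega^2(n-1)}{np^2}\leq b\omega^2,\qquad
2na\big(G(1)-\Gamma(\bu_1)\big)\leq\frac{2b\omega p}{1+p}\leq b\omega .
\]
Also $n(a-\ab)=\omega\big(\frac{nb}{n+b}-\frac1{1+p}\big)$. The two fractions lie in $[0.444,0.571]$ and $[0.5,0.586]$, so $n(n+b)(a-\ab)^2\leq0.026\,\omega^2$. By \eqref{eq:symloss},
\[
L-\Lambda_n\leq0.6\,\omega(\omega+1)=\frac{0.6\,k(k-n)}{n^2}\leq\frac{0.6\,(n+b)}{bn^2}\Lambda_n\leq\frac{1.4}{n}\Lambda_n. \qedhere
\]
\end{proof}

\begin{remark}
\textup{Suppose we keep $n$ teacher neurons exactly and refit only their weights. By \eqref{eq:loss}, the best loss is then $\Lambda_n$ with $b$ replaced by $b+c$. For ReLU and large $n$ this is about $(\pi-1)/(\pi/2-1)\approx3.75$ times the optimum. Small tilts of the copies thus remove most of the error of pruning.}
\end{remark}

\section{Optimal Students of Width at Least 100}
Theorem \ref{thm:value} is too coarse to decide whether a single neuron averages. For that we need the exact minimizer. In this section $100\leq n<k$, and
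\[
\mu\triangleq\ab-1=\frac{k-n}{n+b},\qquad \delta\triangleq1-\frac1{\ab}=\frac{\mu}{\ab},\qquad \eps\triangleq\frac{\delta}{n}\leq0.01 .
\]

\subsection{Problem Formulation}\label{sec:formulation}
We first define the candidate. Let $\mathcal{B}$ be the rectangle of pairs $(q,r)$ such that
\begin{align}\label{eq:box}
\Big|\frac q\eps-1\Big|\leq\frac2n,\qquad |n\ab r-1|\leq\frac2n .
\end{align}
For $(q,r)\in\mathcal{B}$, let $s=\big((n-1)q^2+(k-n)r^2\big)^{1/2}$ and $p=\sqrt{1-s^2}$; we check below that $s<1$. Let $\bu_i^*$ be the vectors in \eqref{eq:sym}. Their common inner product is $t=s^2-2pq-q^2$. The tangent line to $H$ at $t$ is $x\mapsto\alpha+\beta x$, and its gap at $x=1$ is $D$, where
\[
\alpha=\sqrt{1-t^2}-1,\qquad\beta=\arcsin t,\qquad D=b-\alpha-\beta .
\]
Next define the multiplier $\bg=g_S\one_S+g_T\one_T$ by
\[
\nu=\frac{G'(p)+G'(q)}{p+q},\qquad g_S=\nu q-G'(q),\qquad g_T=G'(r)-\nu r,
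\]
and put
\[
\Phi(\bu)\triangleq\Gamma(\bu)-\bg\cdot\bu,\qquad\Phi^*\triangleq\Phi(\bu_1^*)=\dots=\Phi(\bu_n^*).
\]
These definitions give $\nabla\Phi(\bu_i^*)=\nu\bu_i^*$, so each $\bu_i^*$ is a critical point of $\Phi$ on the unit sphere. Finally, let $z_S=(c+g_S)/(c+\beta)$ and $z_T=(c+g_T)/(c+\beta)$. The candidate is a symmetric student whose parameters satisfy
\begin{align}\label{eq:system}
a=\frac{k+\frac12+\Phi^*}{n(1+\alpha)+D},\qquad q=\frac{p-z_S/a}{n-1},\qquad r=\frac{z_T}{na}.
\end{align}
The last two equations say that $\bz^*\triangleq a\sum_i\bu_i^*$ equals $(c\one+\bg)/(c+\beta)$.

\begin{proposition}\label{prop:exist}
The system \eqref{eq:system} has a solution with $(q,r)\in\mathcal{B}$. Every such solution satisfies
\begin{gather}
s^2\leq1.05\,\eps,\qquad-1.2\,\eps\leq\beta\leq t<0,\qquad D\geq b,\qquad\Big|\frac{\ab}{a}-1\Big|\leq\frac{3\eps}{n},\qquad a>1,\label{eq:est1}\\
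g_S>0,\qquad\|\bg\|_\infty\leq0.006,\qquad\|\bg\|\leq0.05.\label{eq:est2}
\end{gather}
\end{proposition}
\begin{proof}
Take any $(q,r)\in\mathcal{B}$ and define $a$ by the first equation of \eqref{eq:system}. We prove the estimates, and then show that the right sides of the other two equations define a point of $\mathcal{B}$.

We have $(k-n)/\ab=\delta(n+b)$. So at the center of $\mathcal{B}$,
\[
\frac{s^2}{\eps}=\delta\,\frac{n-1}{n}+(1-\delta)\,\frac{n+b}{n}\in\Big[1-\frac1n,\,1+\frac bn\Big].
\]
On all of $\mathcal{B}$ it follows that $0.95\,\eps\leq s^2\leq1.05\,\eps$, hence $s\leq0.103$ and $1-p\leq0.6\,\eps$. Substituting into $t=s^2-2pq-q^2$ gives $-1.11\,\eps\leq t<0$. Thus $-1.2\,\eps\leq\beta\leq t$ and $0\leq-n\alpha\leq nt^2\leq1.5\,\eps$. In particular $D\geq b$.

The number $\nu$ is a weighted mean of $G'(p)/p$ and $G'(q)/q$. By Lemma \ref{lem:basic}(ii), $0.15\leq\nu\leq G'(p)/p\leq b$, while $G'(q)/q$ and $G'(r)/r$ are below $10^{-4}$. Therefore
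\[
0<g_S\leq\nu q\leq0.6\,\eps,\qquad0<-g_T\leq\nu r\leq0.6/n .
\]
Since $sG'(p)/p=\psi(s)$, we also get
\begin{align}\label{eq:gnorm}
\|\bg\|\leq\nu s\sqrt{n/(n-1)}\leq1.006\,\psi(0.103)<0.05 .
\end{align}

Next, by Lemma \ref{lem:basic}(ii),
\begin{align}\label{eq:align}
0\leq G(1)-\Gamma(\bu_1^*)\leq b(1-p)\leq0.35\,\eps .
\end{align}
Also $-0.6\,\eps\leq-\nu s^2\leq\bg\cdot\bu_1^*\leq g_S\leq0.6\,\eps$. So the numerator of $a$ is within $\eps$ of $k+b$. Its denominator is $n+b+(n-1)\alpha-\beta$, which is within $1.5\,\eps$ of $n+b$. This gives $|\ab/a-1|\leq3\eps/n$. Since $\ab\geq1+n\eps$, it also gives $a>1$.

Finally, $c+\beta\geq1.55$. Hence $0\leq z_S-1\leq1.2\,\eps$ and $|z_T-1|\leq0.8/n$. Using $1/a=(1-n\eps)\ab/a$, we obtain
\[
(n-1.9)\,\eps\leq p-\frac{z_S}{a}\leq(n+0.03)\,\eps,\qquad\Big|\frac{\ab z_T}{a}-1\Big|\leq\frac1n .
\]
Thus the continuous map $(q,r)\mapsto\big((p-z_S/a)/(n-1),\,z_T/(na)\big)$ sends $\mathcal{B}$ into itself. Brouwer's theorem provides a fixed point.
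\end{proof}

Fix such a solution. We call the corresponding symmetric student the \emph{tilted copy} and denote its loss by $L^*$. The angle between $\bu_i^*$ and $\be_i$ is at most $\arcsin\sqrt{1.05/n}$, which is less than $6^\circ$.

\subsection{Global Optimizers}
\begin{theorem}\label{thm:main}
Let $100\leq n<k\leq d$ and $0\leq\ell<1$.
\begin{itemize}
\item[(i)] The tilted copy is the unique global minimizer of \eqref{opt:main}, up to relabeling.
\item[(ii)] With an absolute implied constant,
\[
L^*=\Lambda_n+\big(1+O(n^{-1/2})\big)\Big(\frac{\mu^2}{2}+b\mu\Big).
\]
\item[(iii)] If a student has a neuron with $a_i\leq0$ or with $\max_{j\leq k}|u_{ij}|<0.8$, then $L\geq L^*+\ab/100$.
\end{itemize}
\end{theorem}

Part (i) implies that the solution in Proposition \ref{prop:exist} is unique. Since $a>0$, it also solves the problem in which the outer weights are fixed to one and the inner norms are free, as in \cite{safran}. The normalized average of two or more teacher directions has all coordinates at most $1/\sqrt2<0.8$, so part (iii) has the following consequence.

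\begin{corollary}\label{cor:ca}
For $100\leq n<k$, a student in which some neuron averages two or more teacher neurons has loss at least $L^*+\ab/100$, however its other neurons and its weights are chosen. This remains true if the averaging neuron is moved to any direction with $\max_{j\leq k}|u_j|<0.8$.
\end{corollary}

The proof of Theorem \ref{thm:main} uses two lemmas. The first will rule out weights that are not positive.

\begin{lemma}\label{lem:Lstar}
Part (ii) of Theorem \ref{thm:main} holds, and $L^*\leq\Lambda_{n-1}-\ab/3$.
\end{lemma}
\begin{proof}
We bound the four terms that follow $\Lambda_n$ in \eqref{eq:symloss}. We use $\ab\eps=\mu/n$ and $a^2\leq1.001\,\ab^2$.

By \eqref{eq:est1}, the first term is at most $10\mu^2/n^2$.

The first inequality in \eqref{eq:gnorm} gives $\|\bg\|^2\leq0.35\,\eps$. Also $k\beta^2\leq1.45\,\ab\eps$, because $k\leq\ab(n+b)$. So the second term is
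\[
\frac{c\,\|\bg-\beta\one\|^2}{(c+\beta)^2}\leq0.65\,\big(2\|\bg\|^2+2k\beta^2\big)\leq\frac{2.4\,\mu}{n}.
\]

For the third term, note that $\|\bz^*\|^2\geq0.992^2k$ and $k/n\geq\ab$. Hence
\[
1+(n-1)t=\frac{\|\bz^*\|^2}{na^2}\geq\frac{0.98}{\ab},
\]
that is, $\ab(n-1)|t|\leq\mu+0.02$. Since $H(t)\leq0.501\,t^2$, the third term is at most $0.51(\mu+0.02)^2$.

By \eqref{eq:align}, the fourth term is at most $0.71\,\mu$.

Altogether $L^*-\Lambda_n\leq0.52\,\mu^2+0.76\,\mu+0.01$. On the other hand,
\[
\Lambda_{n-1}-\Lambda_n=\frac{b(k+b)^2}{(n-1+b)(n+b)}\geq0.57(\mu+1)^2 .
\]
The difference between these bounds is at least $(\mu+1)/3=\ab/3$.

It remains to prove (ii). By \eqref{eq:box}, $s^2=\eps(1+O(1/n))$ and $t=-\eps(1+O(1/n))$. So the third term is $\frac12\mu^2(1+O(1/n))$. By Lemma \ref{lem:basic}, $G(1)-\Gamma(\bu_1^*)=\frac b2s^2+O(s^3)$. So the fourth term is $b\mu(1+O(n^{-1/2}))$. The first two terms are $O((\mu^2+\mu)/n)$.
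\end{proof}

The second lemma concerns a single neuron. Leaving the teacher axes altogether costs about $G(1)\approx0.07$ in $\Gamma$ and gains at most $\|\bg\|$ in the linear part of $\Phi$. The cost is a constant while $\|\bg\|=O(n^{-1/2})$. This is why a constant width suffices.

\begin{lemma}\label{lem:one}
Let $\bu\in\mathbb{R}^d$ be a unit vector.
\begin{itemize}
\item[(a)] If $u_i\geq0.8$ for some $i\in S$, then $\Phi(\bu)\leq\Phi^*$, with equality only if $\bu=\bu_i^*$.
\item[(b)] If $|u_j|\geq0.8$ for some $j\leq k$, then $\Phi(\bu)\leq\Phi^*+0.027$.
\item[(c)] If $|u_j|<0.8$ for all $j\leq k$, then $\Phi(\bu)\leq\Phi^*-0.0052$.
\end{itemize}
\end{lemma}
\begin{proof}
To prove (a), take $i=1$ and write $\bu=(\sqrt{1-\rho^2},\bv)$, where $\bv=(v_2,\dots,v_d)$ and $\rho=\|\bv\|\leq0.6$. Then
\[
\Phi(\bu)=\varphi(\|\bv\|)+\sum_{j=2}^kG(v_j)-g_S\sqrt{1-\|\bv\|^2}-\sum_{j=2}^kg_jv_j .
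\]
Consider first the ball $\rho\leq0.3$. The first term is $C^2$, and its Hessian has eigenvalues $-\psi'(\rho)$ and $-\psi(\rho)/\rho$. Both are at most $-0.12$ by Lemma \ref{lem:basic}(iii). The Hessian of the second term has norm at most $G''(0.3)=0.91^{-1/2}-1<0.049$. The Hessian of the third has norm at most $0.006\cdot0.91^{-3/2}<0.007$. So $\Phi$ is strictly concave in $\bv$ on this ball. The critical point $\bu_1^*$ lies inside the ball and is therefore the unique maximizer there. In particular,
\begin{align}\label{eq:Phistar}
\Phi^*\geq\Phi(\be_1)=G(1)-g_S\geq G(1)-0.006 .
\end{align}

For the remaining range we claim that
\begin{align}\label{eq:annulus}
\varphi(\rho)+G(\rho)+0.05\rho+0.006\rho^2<G(1),\qquad0.3\leq\rho\leq0.6 .
\end{align}
Since $0.05\rho\leq0.01+0.0625\rho^2$, the left side is at most
\[
\sum_{m\geq2}h_m\big((1-\rho^2)^m+\rho^{2m}\big)+0.01+0.07\rho^2 .
\]
This is a convex function of $\rho^2$. By \eqref{eq:values} it is below $0.0695$ at $\rho=0.3$ and below $0.0632$ at $\rho=0.6$, which proves \eqref{eq:annulus}. Now $\Gamma(\bu)\leq\varphi(\rho)+G(\rho)$ and $-\bg\cdot\bu\leq-g_S+0.006\rho^2+0.05\rho$. So $\Phi(\bu)<G(1)-g_S\leq\Phi^*$ in this range. This proves (a).

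To prove (b), put $\rho=(1-u_j^2)^{1/2}\leq0.6$. By \eqref{eq:est2},
\[
\Phi(\bu)\leq\varphi(\rho)+G(\rho)+0.006+0.05\rho .
\]
If $\rho\leq0.3$ this is at most $G(1)+0.021$, because $\varphi(\rho)+G(\rho)\leq G(1)$. Otherwise it is at most $G(1)+0.006$ by \eqref{eq:annulus}. Now apply \eqref{eq:Phistar}.

To prove (c), we show that
\begin{align}\label{eq:sep}
G(x)+\gamma x\leq0.042\,x^2+7\gamma^2,\qquad0\leq x\leq0.8,\quad0\leq\gamma\leq0.006 .
\end{align}
For $x\leq0.3$ we have $G(x)\leq0.004\,x^2$ and $\gamma x\leq0.038\,x^2+7\gamma^2$. On $[0.3,0.8]$ the function $G(x)/x^2+0.006/x$ is convex, and by \eqref{eq:values} it is below $0.042$ at both endpoints. This proves \eqref{eq:sep}. Summing it over $j\leq k$ with $x=|u_j|$ and $\gamma=|g_j|$ gives $\Phi(\bu)\leq0.042+7\cdot0.05^2=0.0595$. By \eqref{eq:Phistar}, $\Phi^*\geq0.0647$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
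Part (ii) was proved in Lemma \ref{lem:Lstar}. Consider an arbitrary student. If some $a_i\leq0$, then Lemmas \ref{lem:spectral} and \ref{lem:Lstar} give $L\geq\Lambda_{n-1}\geq L^*+\ab/3$. So assume that all weights are positive.

\emph{Step 1: matching neurons to teacher axes.} Say that neuron $i$ is \emph{attached} to $j\leq k$ if $|u_{ij}|\geq0.8$. A neuron is attached to at most one index. Among the neurons attached to a given index, call one of largest weight the \emph{leader} and call the others its \emph{followers}. Call the unattached neurons \emph{free}.

Distinct leaders are attached to distinct indices. After relabeling, each leader $i$ is attached to the index $i\in S$. For each leader with $u_{ii}<0$, reverse the sign of the $i$-th coordinate in all of $\bu_1,\dots,\bu_n$. We keep the notation $\bu_i$ and $\bz$ for the new vectors. Since $H$ is even, the loss of the original student is given by \eqref{eq:loss} with $\one$ replaced by a vector $\by$. This vector agrees with $\one$ except at the reversed coordinates, where it equals $-1$. These coordinates lie in $S$. Let $J$ be their number.

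\emph{Step 2: a lower bound that is exact at the tilted copy.} Let $R(x)=H(x)-\alpha-\beta x$. Then $R(t)=0$ and $R(1)=D$. Since $H''\geq1$, we have $R(x)\geq(x-t)^2/2$. By the definition of $R$,
\[
\sum_{i,l}a_ia_lH(\bu_i\cdot\bu_l)=\alpha A^2+\beta\|\bz\|^2+D\sum_ia_i^2+\sum_{i\neq l}a_ia_lR(\bu_i\cdot\bu_l).
\]
Also $\sum_ia_i\Gamma(\bu_i)=\sum_ia_i\Phi(\bu_i)+\bg\cdot\bz$. Substituting these identities and \eqref{eq:Gamma} into \eqref{eq:loss} gives
\begin{align}\label{eq:cert}
L\geq Q(a_1,\dots,a_n)+Z_{\by}(\bz)+\sum_{i\neq l}a_ia_lR(\bu_i\cdot\bu_l)+2\sum_ia_i\big(\Phi^*-\Phi(\bu_i)\big),
\end{align}
where
\begin{align*}
Q(a_1,\dots,a_n)&=(A-k)^2+\alpha A^2+D\sum_ia_i^2-(1+2\Phi^*)A+kb,\\
Z_{\by}(\bz)&=c\|\bz-\by\|^2+\beta\|\bz\|^2-2\,\bg\cdot\bz .
\end{align*}
For the tilted copy, \eqref{eq:cert} is an equality with $\by=\one$, and both sums vanish. Thus $L^*=Q(a,\dots,a)+Z_{\one}(\bz^*)$.

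The first equation of \eqref{eq:system} says that $\nabla Q$ vanishes at $(a,\dots,a)$. Hence
\[
Q(a_1,\dots,a_n)-Q(a,\dots,a)=(1+\alpha)(A-na)^2+D\sum_i(a_i-a)^2\geq b\sum_i(a_i-a)^2 .
\]
The other two equations say that $\bz^*$ minimizes $Z_{\one}$. Hence
\[
Z_{\by}(\bz)\geq ck-\frac{\|c\by+\bg\|^2}{c+\beta}=Z_{\one}(\bz^*)+\frac{4c\,g_S}{c+\beta}\,J .
\]
Combining these with \eqref{eq:cert}, we obtain
\begin{align}\label{eq:final}
L-L^*\geq\frac{4c\,g_S}{c+\beta}\,J+\sum_{i\neq l}a_ia_lR(\bu_i\cdot\bu_l)+\sum_i\Big[b(a_i-a)^2+2a_i\big(\Phi^*-\Phi(\bu_i)\big)\Big].
\end{align}

\emph{Step 3: the contribution of each neuron.} All terms of the first sum in \eqref{eq:final} are nonnegative. We assign to each neuron its bracket in the second sum. To a follower we also assign the two terms of the first sum that pair it with its leader. No term is assigned twice.

For a leader $i$, Lemma \ref{lem:one}(a) shows that the contribution is nonnegative. It vanishes only if $a_i=a$ and $\bu_i=\bu_i^*$.

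For a free neuron $i$, Lemma \ref{lem:one}(c) shows that the contribution is at least
\[
b(a_i-a)^2+0.0104\,a_i\geq0.0104\,a-\frac{0.0104^2}{4b}\geq\frac{\ab}{100}.
\]

For a follower $l$ with leader $i$, we have $|\bu_i\cdot\bu_l|\geq0.8^2-0.6^2=0.28$. Since $|t|\leq0.012$, this gives $R(\bu_i\cdot\bu_l)\geq0.035$. By $a_i\geq a_l$ and Lemma \ref{lem:one}(b), the contribution is at least
\[
b(a_l-a)^2+0.07\,a_l^2-0.054\,a_l .
\]
This is positive if $a_l\geq0.8$. If $a_l<0.8$, the first term exceeds $0.022$ because $a>1$, and the other two add up to at least $-0.011$. So it is positive in both cases.

It follows that $L\geq L^*$, and that $L\geq L^*+\ab/100$ if some neuron is free. This proves (iii). If $L=L^*$, then every neuron is a leader with $(a_i,\bu_i)=(a,\bu_i^*)$. Moreover $J=0$ because $g_S>0$, so no coordinate was reversed. This proves (i).
\end{proof}

\section{Students of Small Width}
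The width condition in Theorem \ref{thm:main} cannot be dropped. For $n=25$ and a wide teacher, the best symmetric student can be improved by turning one of its neurons into a negated average.

\begin{theorem}\label{thm:small}
Let $n=25$ and fix $\ell$. For all sufficiently large $k$, no symmetric student is a global minimizer of \eqref{opt:main}.
\end{theorem}
\begin{proof}
Suppose that symmetric global minimizers exist along a sequence $k\to\infty$. For a symmetric student put $x=na/k$ and $t=\bu_1\cdot\bu_2\in[-\frac1{24},1]$. By \eqref{eq:loss},
\[
\frac{L}{k^2}=(x-1)^2+x^2F(t)+O\Big(\frac{1+|x|}{\sqrt k}\Big),\qquad F(t)=\frac{c+b+24\,(ct+H(t))}{25}.
\]
The function $F$ is positive and strictly increasing on this interval. Symmetric students attain $t=-\frac1{24}$ with any $x$. So along the sequence, $t\to-\frac1{24}$ and $x$ has a positive limit. In particular $a>0$ eventually, and $\|\sum_i\bu_i\|\to0$. We have $\bu_i-\frac1{25}\sum_l\bu_l=(p+q)(\be_i-\frac1{25}\one_S)$ and $(p+q)^2=1-t$. Therefore
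\begin{align}\label{eq:simplex}
\bu_i=\pm\sqrt{\tfrac{25}{24}}\Big(\be_i-\frac1{25}\one_S\Big)+o(1),
\end{align}
with a common sign. By Lemma \ref{lem:basic}(ii), $\Gamma$ is $b$-Lipschitz on the unit ball for every $k$. Hence
\[
\sum_i\Gamma(\bu_i)\to25\,G\big(\sqrt{24/25}\big)+600\,G\big(1/\sqrt{600}\big)<1.545 .
\]

Now consider
\[
\bv_i=\sqrt{\tfrac{25}{24}}\Big(\be_i-\frac1{30}\sum_{j\leq24}\be_j\Big)\quad(i\leq24),\qquad\bv_{25}=-\frac1{\sqrt{24}}\sum_{j\leq24}\be_j .
\]
These unit vectors have pairwise inner products $-\frac1{24}$, as do the main terms in \eqref{eq:simplex}. They satisfy
\[
\sum_i\Gamma(\bv_i)\geq24\,G\Big(\frac{29}{30}\sqrt{\tfrac{25}{24}}\Big)>1.548 .
\]
Choose an orthogonal map of the first $25$ coordinates that takes the main terms in \eqref{eq:simplex} to the $\bv_i$. It moves $\one$ by a distance of at most $10$, hence by an angle $O(k^{-1/2})$. Compose it with the plane rotation that returns the image of $\one$ to $\one$. The resulting orthogonal map fixes $\one$, preserves the span of the teacher, and takes $\bu_i$ to $\bv_i+o(1)$.

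Apply this map to the student. It leaves $A$, $\|\bz-\one\|$ and all $\bu_i\cdot\bu_l$ unchanged, and for large $k$ it increases $\sum_i\Gamma(\bu_i)$. Since $a>0$, \eqref{eq:loss} and the equality case of \eqref{eq:Gamma} show that the loss decreases. This contradicts minimality.
\end{proof}

\section{Discussion}
For a unit-orthonormal ReLU or leaky ReLU teacher, the best student of width $n\geq100$ uses every neuron as a tilted copy, whatever the width of the teacher. The loss decomposition explains its form. The constant Hermite component sets the common weight near $k/n$. The higher even components favor orthogonal neurons that lie on teacher axes. The linear component, which an averaging neuron would supply, is matched instead by a small tilt shared among all the neurons.

Theorems \ref{thm:main} and \ref{thm:small} place the smallest width from which the optimum is symmetric for all $k$ between $26$ and $100$. For $2\leq n<100$ we have determined the optimal error up to the factor in Theorem \ref{thm:value}, but not the minimizer. As in \cite{simsek}, our networks have no biases and the teacher has equal weights. Biases would let the student fit the constant component at no cost, and the answer may then be different. Our results concern the global optimum and do not say whether gradient descent reaches it.

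\end{document}
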